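\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ww}{\mathcal{W}}
\newcommand{\Zw}{\mathcal{Z}}
\newcommand{\gen}{\mathrm{gen}}
\newcommand{\bgen}{\overline{\gen}}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{Online-to-PAC Conversions without Optimization:\\
Generalization Bounds via Posterior Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Lugosi and Neu on online-to-PAC conversions expresses the
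generalization error as a regret minus a martingale. We prove this identity in one
line, but the line is their cancellation in shorter form, and we have no essentially
simpler proof of it. What we simplify is the proof of the two general theorems that
they derive from it: the PAC-Bayesian bound for strongly convex regularizers and its
empirical version. We condition on the failure of the bound and let the online learner
forecast the posterior responsible for the failure. Both theorems then follow from one
telescoping sum, with no minimizers, convex conjugates or optimistic updates.
Compactness is relaxed to separability, and lower semicontinuity is not needed.
\end{abstract}

\noindent\textbf{Keywords:} generalization error, online learning, PAC-Bayesian bounds,
martingales

\section{Introduction}

Let $S_n=(Z_1,\dots,Z_n)$ be an i.i.d.\ sample from a distribution $\mu$ on a
measurable space $\Zw$. A possibly randomized \emph{learning algorithm} uses $S_n$ to
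select an element $W_n$ of a measurable \emph{hypothesis class} $\Ww$. We call the
conditional law $P_{W_n|S_n}$ its \emph{posterior}. Given a measurable \emph{loss}
$\ell:\Ww\times\Zw\to\real_+$, write $\ell_t=\ell(\cdot,Z_t)$ and let
$R(w)=\E[\ell(w,Z_1)]$ be the \emph{risk} of $w$. The \emph{generalization error} of a
hypothesis $w$, and that of a distribution $P$ over hypotheses, are
\[
 \gen(w,S_n)=R(w)-\frac1n\sum_{t=1}^n\ell_t(w),
 \qquad
 \bgen(P)=\int_{\Ww}\gen(w,S_n)\,\mathrm dP(w).
\]
Thus $\bgen(P_{W_n|S_n})=\E[\gen(W_n,S_n)\mid S_n]$.

Lugosi and Neu \cite{LN23} analyze this quantity through an online game. Their main
result (their Theorem~1) says that it equals the average regret of any online learner
against the posterior, minus the average cost of that learner. They prove this by
adding and subtracting the learner's cost; see also \cite{ACN24} and
\cite[Section~16.2]{Ora19}. \emph{For this identity we fall short of an essentially
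simpler proof.} It is a single cancellation, and we see no step left to remove.

The work lies in turning the identity into a bound. This is done in the theorems of
Sections~3.2.1 and~3.2.2 of \cite{LN23}, which control $\bgen(P)$ for all $P$ at once
by any strongly convex function $h(P)$. Their proofs use Follow the Regularized Leader
(FTRL). One shows that the iterates exist, introduces the conjugate of $h$ with its
subdifferential and Bregman divergence, and proves that the conjugate is smooth. For
the empirical bound, the analysis is repeated for an optimistic algorithm in the style
of Rakhlin and Sridharan \cite{RS13}. The shortest alternative we know is the primal
analysis of FTRL \cite{McM17,Ora19}. It avoids conjugates, but it still needs the
minimizers, their measurable dependence on the data, and the optimistic modification.

Our contribution is one proof of both theorems that needs none of these. To show that
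a bound rarely fails, it is enough to show that it holds \emph{on average over its own
failure event} whenever that event is large. So we only need small expected regret
under one known distribution, against a comparator that is a known function of the
data. The learner achieves this by playing the conditional expectation of the
comparator.

The ingredients have a long history. Playing the conditional law of the comparator is
Thompson sampling \cite{Tho33}, as analyzed by Russo and Van Roy \cite{RVR16} and
applied to adversarial problems by Bubeck, Dekel, Koren and Peres \cite{BDKP15}. The
closest argument to ours is that of Lattimore and Szepesv\'ari \cite[Section~5]{LS19},
who bound Bayesian regret by telescoping a general convex potential along a martingale.
Our Lemma~\ref{lem:forecast} is a full-information version of their argument, and the
inequality for martingale increments behind it goes back to Pisier \cite{Pis75}. Zimmert
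and Lattimore \cite{ZL19} relate such analyses to mirror descent. Under the
unconditioned law, our martingale also appears in the earlier paper of Lugosi and Neu
\cite{LN22}, inside a conjugate-potential proof of a bound in expectation. Conditioning
on a bad event to prove concentration is Marton's device \cite{Mar86}; see
\cite[Chapter~8]{BLM13}. Deducing probabilistic inequalities from regret bounds appears
in \cite{KST08,RS17}. We claim only the combination, which we have not seen elsewhere.
In \cite{BDKP15,LS19}, a minimax theorem takes one from Bayesian to worst-case regret.
Conditioning makes that passage unnecessary here.

Section~\ref{sec:conv} proves the identity and controls its martingale term.
Section~\ref{sec:app} contains the new proof, Section~\ref{sec:ext} gives two
extensions, and Section~\ref{sec:conc} concludes. Appendix~\ref{app:tools} collects
technical remarks, including a necessary correction to two constants printed in
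\cite{LN23}. No result of \cite{LN23} is used.

\medskip\noindent\textbf{Notation.}
The set of distributions on $\Ww$ is $\Delta_\Ww$, and $\ip{Q}{f}=\int f\,\mathrm dQ$.
For a norm $\norm{\cdot}$ on a linear space of finite signed measures, we set
$\norm f_*=\sup_{\norm Q\le1}\ip Qf$, with the value $+\infty$ if one of these integrals
is not finite. Dual norms of losses are assumed measurable in the data, as is implicit
in \cite{LN23}. We write $\F_t=\sigma(Z_1,\dots,Z_t)$.

\section{Online-to-PAC Conversions}\label{sec:conv}

The \emph{generalization game} of \cite{LN23} lasts $n$ rounds. In round $t$,
\begin{enumerate}
 \item the learner chooses $P_t\in\Delta_\Ww$ as a measurable function of
 $Z_1,\dots,Z_{t-1}$;
 \item the point $Z_t$ is revealed, and the learner pays $\ip{P_t}{c_t}$, where
 $c_t=\ell_t-R$.
\end{enumerate}
The strategy $\Pi=(P_t)_{t=1}^n$ may depend on $\ell$ and $\mu$. Its average cost and
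its regret against $P$ are
\[
 M_\Pi=\frac1n\sum_{t=1}^n\ip{P_t}{c_t},
 \qquad
 \regret_\Pi(P)=\sum_{t=1}^n\ip{P_t-P}{c_t}.
\]
The main theorem of \cite{LN23} holds whenever the integrals in its statement are finite.

\begin{theorem}[Lugosi and Neu]\label{thm:main}
For every learning algorithm and every online strategy $\Pi$,
\[
 \bgen(P_{W_n|S_n})=\frac{\regret_\Pi(P_{W_n|S_n})}{n}-M_\Pi .
\]
\end{theorem}
\begin{proof}
For every $P$, we have $\regret_\Pi(P)-nM_\Pi=\ip{P}{-\sum_t c_t}=n\,\bgen(P)$.
\end{proof}

From now on we assume, as in \cite{LN23}, that $\sup_w\E[\ell(w,Z_1)^2]\le\sigma^2$ for
some $\sigma>0$. In particular $0\le R\le\sigma$, and so $\bgen(P)\in[-\infty,\sigma]$.
We fix $\delta\in(0,1)$ and put
\[
 \varepsilon=\sqrt{\frac{2\sigma^2\log(1/\delta)}{n}} .
\]
The next lemma is the usual lower-tail estimate for nonnegative variables, with
Jensen's inequality in place of Markov's in the last step.

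\begin{lemma}\label{lem:mart}
If $\PP(E)\ge\delta$, then $\E[-M_\Pi\mid E]\le\varepsilon$ for every online strategy
$\Pi$.
\end{lemma}
\begin{proof}
Given $\F_{t-1}$, the variable $\ip{P_t}{\ell_t}$ is nonnegative, has mean
$\ip{P_t}{R}$, and has second moment at most $\sigma^2$. Since $e^{-x}\le1-x+x^2/2$ for
$x\ge0$, every $\lambda>0$ satisfies
\[
 \E\bigl[e^{-\lambda\ip{P_t}{c_t}}\bigm|\F_{t-1}\bigr]
 \le e^{\lambda\ip{P_t}{R}}\bigl(1-\lambda\ip{P_t}{R}+\lambda^2\sigma^2/2\bigr)
 \le e^{\lambda^2\sigma^2/2}.
\]
Hence
$\delta\,e^{\lambda n\E[-M_\Pi|E]}\le\E[e^{-\lambda nM_\Pi}\mathbf 1_E]\le
e^{n\lambda^2\sigma^2/2}$. Take logarithms and set $\lambda=\varepsilon/\sigma^2$.
\end{proof}

\noindent\textbf{The high-probability conversion.}
By the lemma, the event $\{-M_\Pi>\varepsilon\}$ has probability less than $\delta$.
Outside it, $\bgen(P)\le\regret_\Pi(P)/n+\varepsilon$ for all $P$. This is the first
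corollary in \cite{LN23}. Instead of combining it with a regret bound valid for every
sample, we will apply the lemma to a different event.

\section{Applications}\label{sec:app}

Let $h:\Delta_\Ww\to\real\cup\{+\infty\}$ have finite infimum $h_0$, and let
$\norm\cdot$ be a norm on a space containing $\dom h=\{h<\infty\}$. We suppose that $h$
is \emph{$\alpha$-strongly convex} for some $\alpha>0$: for $P,P'\in\dom h$ and
$\lambda\in[0,1]$,
\begin{equation}\label{eq:sc}
 h(\lambda P+(1-\lambda)P')\le\lambda h(P)+(1-\lambda)h(P')
 -\lambda(1-\lambda)\frac\alpha2\norm{P-P'}^2 .
\end{equation}
We also suppose that $\dom h$ is separable for this norm, which follows from the
assumption in \cite{LN23} that $\Delta_\Ww$ is compact. Finally, fix $\eta>0$ and a
bounded measurable function $g:\Ww\to\real$.

\subsection{Generalized PAC-Bayesian bounds via posterior forecasting}

\begin{theorem}\label{thm:convex}
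With probability at least $1-\delta$, every $P\in\Delta_\Ww$, and hence the posterior of
every learning algorithm, satisfies
\begin{equation}\label{eq:bound}
 \bgen(P)\le\frac{h(P)-h_0}{\eta n}
 +\frac{\eta}{2\alpha n}\sum_{t=1}^n\norm{\ell_t-g}_*^2
 +\sqrt{\frac{2\sigma^2\log(1/\delta)}{n}} .
\end{equation}
\end{theorem}

The choice $g=R$ gives the theorem of \cite[Section~3.2.1]{LN23}, and $g=0$ gives the
empirical theorem of \cite[Section~3.2.2]{LN23}. Those statements print $1/2$ and $1$,
respectively, in place of the $2$ under the square root. Their proofs give $2$, and no
smaller constant is valid (Appendix~\ref{app:const}). They also write $h(P_1)$ for our
$h_0$; Appendix~\ref{app:ref} treats each reading of that symbol.

We first describe the learner. Let $E\in\F_n$ have positive probability, and write
$\E_E$ for expectation under $\PP(\cdot\mid E)$. Let $Q$ be a measurable function of
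$S_n$ taking finitely many values in $\dom h$. Define
\[
 Q_t=\E_E[Q\mid\F_t],\qquad t=0,\dots,n,
\]
the mixture of these values weighted by their conditional probabilities. We choose
versions of the weights that form a probability vector at every history. The
\emph{forecaster} of $Q$ given $E$ is the strategy $P_t=Q_{t-1}$. The set $E$ and the map
$Q$ are fixed before the game starts, so this is a legitimate online strategy.

\begin{lemma}\label{lem:forecast}
The forecaster $\Pi$ satisfies
\[
 \E_E[\regret_\Pi(Q)]\le\frac{\E_E\,h(Q)-h(Q_0)}{\eta}
 +\frac{\eta}{2\alpha}\sum_{t=1}^n\E_E\norm{\ell_t-g}_*^2 .
\]
\end{lemma}
\begin{proof}
We may assume that the right-hand side is finite. Since $(Q_t)$ is a martingale in a
finite-dimensional polytope, Jensen's inequality gives
$\E_E\,h(Q_{t-1})\le\E_E\,h(\lambda Q_t+(1-\lambda)Q_{t-1})$. Apply \eqref{eq:sc} on the
right, cancel $\E_E\,h(Q_{t-1})$, divide by $\lambda$ and let $\lambda\downarrow0$. This
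yields
\begin{equation}\label{eq:jensen}
 \frac\alpha2\,\E_E\norm{Q_t-Q_{t-1}}^2\le\E_E\,h(Q_t)-\E_E\,h(Q_{t-1}).
\end{equation}
Now $c_t$ is $\F_t$-measurable, so the tower rule lets us replace $Q$ by $Q_t$ in the
expected regret of round $t$. Moreover, $c_t$ differs from $\ell_t-g$ by a nonrandom
function, and $Q_{t-1}-Q_t$ has mean zero. Therefore
\begin{align*}
 \E_E\ip{Q_{t-1}-Q}{c_t}
 &=\E_E\ip{Q_{t-1}-Q_t}{\ell_t-g}\\
 &\le\frac{\alpha}{2\eta}\,\E_E\norm{Q_t-Q_{t-1}}^2
 +\frac{\eta}{2\alpha}\,\E_E\norm{\ell_t-g}_*^2 .
\end{align*}
Insert \eqref{eq:jensen} and sum over $t$, using $Q_n=Q$ almost surely on $E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $B(P)$ denote the right-hand side of \eqref{eq:bound}. Take a finite list
$D\subset\dom h$, let $E$ be the event that some member of $D$ violates
\eqref{eq:bound}, and let $Q$ be the first such member (the first member of $D$ if there
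is none). Suppose that $\PP(E)\ge\delta$, and let $\Pi$ be the forecaster of $Q$ given
$E$. Theorem~\ref{thm:main}, the two lemmas and $h(Q_0)\ge h_0$ give
\[
 \E_E\,\bgen(Q)=\frac{\E_E[\regret_\Pi(Q)]}{n}+\E_E[-M_\Pi]\le\E_E\,B(Q).
\]
This is impossible, because on $E$ we have $B(Q)<\bgen(Q)\le\sigma$, with $B(Q)$ bounded
below. Thus $\PP(E)<\delta$. By continuity of measure, the failure probability for a
countable list is at most $\delta$.

Finally, the triples $(P,\,h(P),\,\ip{P}{R-g})$ with $P\in\dom h$ form a subset of the
separable metric space $\dom h\times\real^2$. Choose a countable list $D_\infty$ whose
triples are dense in this subset. If some $P$ violates \eqref{eq:bound} on a given
sample, then $h(P)$ and all the norms $\norm{\ell_t-g}_*$ are finite. For that sample,
both $B(P)$ and $\bgen(P)=\ip P{R-g}-\frac1n\sum_t\ip P{\ell_t-g}$ are continuous
functions of the triple. Hence some member of $D_\infty$ also violates \eqref{eq:bound}.
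\end{proof}

\subsection{Comparison with the FTRL proofs}

\noindent\textbf{The learner does not optimize.}
The forecaster is a list of conditional probabilities, so its existence and
measurability are automatic. Strong convexity is used once, in \eqref{eq:jensen}. The
price is the conditioning step and the closing density argument. Given measurable
minimizers, the primal analysis of plain FTRL is about as short as
Lemma~\ref{lem:forecast}. It also bounds the regret on every sample, which our lemma
does not do. The point is that Theorem~\ref{thm:convex} needs neither the minimizers nor
that stronger guarantee.

\medskip\noindent\textbf{No optimism is needed.}
FTRL reacts to the constant part $-R$ of the costs, and it has to be modified to remove
$R$ from its regret bound. Adding a fixed function to all costs does not change the
expected regret of the forecaster. This is why one calculation gives both theorems.

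\medskip\noindent\textbf{Separability versus compactness.}
On $\Ww=\real^d$, the set $\Delta_\Ww$ is compact neither in total variation nor in the
Gaussian-smoothed total variation norm of \cite{LN23}: point masses escaping to infinity
have no convergent subsequence. In contrast, the domains of the regularizers considered
there are separable. For the relative entropy and the $p$-norm divergences from a prior
$\pi$, they embed isometrically in $L_1(\pi)$ and $L_p(\pi)$, which are separable
whenever the $\sigma$-algebra of $\Ww$ is countably generated. For the smoothed relative
entropy, Gaussian convolution embeds the domain isometrically in $L_1(\real^d)$.

\section{Extensions}\label{sec:ext}

\subsection{Uniformly convex regularizers}

The treatment of $p$-norms with $p>2$ in \cite{LN23} calls for a further smoothness
estimate on the conjugate. Our proof accepts any modulus of convexity. Let
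$\psi:\real_+\to\real_+$ be continuous with $\psi(0)=0$, and put
$\psi^*(s)=\sup_{r\ge0}\{rs-\psi(r)\}$ and $\psi^*(\infty)=\infty$.

\begin{corollary}
Suppose that \eqref{eq:sc} holds with $\psi(\norm{P-P'})$ in place of
$\frac\alpha2\norm{P-P'}^2$. Then, with probability at least $1-\delta$, every
$P\in\Delta_\Ww$ satisfies
\[
 \bgen(P)\le\frac{h(P)-h_0}{\eta n}
 +\frac1{\eta n}\sum_{t=1}^n\psi^*\bigl(\eta\norm{\ell_t-g}_*\bigr)+\varepsilon .
\]
\end{corollary}
\begin{proof}
The left-hand side of \eqref{eq:jensen} becomes $\E_E\,\psi(\norm{Q_t-Q_{t-1}})$. In the
display that follows it, use $rs\le(\psi(r)+\psi^*(\eta s))/\eta$. Nothing else changes.
\end{proof}

\subsection{Bounds in expectation}

Omitting the conditioning gives an upper bound of the kind proved in \cite{LN22}.

\begin{corollary}
In the setting of Section~\ref{sec:app}, suppose that $V=\E\norm{\ell_1-g}_*^2$ and
$H=\E\,h(P_{W_n|S_n})-h_0$ are finite. Then $\E[\gen(W_n,S_n)]\le\sqrt{2HV/(\alpha n)}$.
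\end{corollary}
\begin{proof}
Put $G(P)=\bgen(P)-(h(P)-h_0)/(\eta n)$. Let $Q$ be the first maximizer of $G$ in a
finite list $D\subset\dom h$, and let $E$ be the whole space. Since $\E M_\Pi=0$,
Theorem~\ref{thm:main} and Lemma~\ref{lem:forecast} give
$\E\max_D G\le\eta V/(2\alpha)$. Let $D$ increase to $D_\infty$. By monotone convergence
and density, the same bound holds for $\E\sup_{\dom h}G$. Thus
$\E[\gen(W_n,S_n)]\le H/(\eta n)+\eta V/(2\alpha)$, and we take the infimum over
$\eta>0$.
\end{proof}

\section{Conclusion}\label{sec:conc}

We have only shortened the presentation of the online-to-PAC identity. The
simplification is in the step from the identity to the bounds for strongly convex
regularizers. There the online learner may be chosen to suit the failure event, and a
conditional expectation then does the work of both FTRL and its optimistic variant.

\appendix

\section{Technical remarks}\label{app:tools}

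\subsection{Expectations in Lemma~\ref{lem:forecast}}

Let $P^1,\dots,P^k$ be the values of $Q$. Each $\ip{P^j}{\ell_t}$ is integrable under
$\PP$, hence under $\PP(\cdot\mid E)$, and $R$ and $g$ are bounded. So all pairings in
the lemma are integrable. The function $x\mapsto h(\sum_jx_jP^j)$ is bounded and convex
on the simplex of weights. It is Borel, being continuous on the relative interior of
each face. Jensen's inequality holds for it without semicontinuity. Indeed, a random
weight vector lies almost surely in the smallest face containing its mean. The mean is
in the relative interior of that face, so the restriction of the function to the face
has an affine minorant that is exact at the mean. We apply this to the conditional law
of the weights of $Q_t$ given $\F_{t-1}$.

\subsection{The constant in the confidence term}\label{app:const}

Theorem~\ref{thm:convex} is false, for both $g=R$ and $g=0$, if its last term is replaced
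by $\sqrt{\kappa\sigma^2\log(1/\delta)/n}$ with $0<\kappa<2$. Let $\Ww$ be a single
point, with the total variation norm, $h=0$ and $\alpha=1$. Let $\ell(w,Z_t)=Z_t$ be
Bernoulli with mean $p\in(0,1-\kappa/2)$, and take $\sigma^2=p$ and $\eta=1/n$. All
assumptions of \cite{LN23} hold, and the first two terms of \eqref{eq:bound} sum to a
number in $[0,1/(2n)]$. By the central limit theorem, as $n\to\infty$ the failure
probability tends to
\[
 \PP\Bigl(N>\sqrt{\kappa\log(1/\delta)/(1-p)}\Bigr),
\]
where $N$ is standard normal. As $\delta\to0$ this equals
$\delta^{\kappa/(2(1-p))+o(1)}$, which exceeds $\delta$ because $\kappa<2(1-p)$.

\subsection{The reference distribution}\label{app:ref}

In \cite[Section~3.2.1]{LN23}, $P_1$ is the first FTRL iterate. It minimizes $h$, so
$h(P_1)=h_0$. The empirical theorem is worded for an arbitrary $P_1$, although its proof
again uses $h(P_1)=h_0$. An arbitrary $P_1$ cannot be allowed: if $\ell=0$ and
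$h(P)<h(P_1)$, then $\bgen(P)=0$ while the bound is negative for small $\eta$.

One may also read $P_1$ as the first optimistic iterate, that is, a minimizer of
$F=h/\eta+\ip{\cdot}{g-R}$. Theorem~\ref{thm:convex} remains true with $h(P_1)$ in place
of $h_0$ under this reading. Let the forecaster play $P_1$ instead of $Q_0$ in round one.
From $F(P_1)\le F(\lambda Q_1+(1-\lambda)P_1)$ and \eqref{eq:sc}, letting
$\lambda\downarrow0$ as before, we get
$F(Q_1)-F(P_1)\ge\frac{\alpha}{2\eta}\norm{Q_1-P_1}^2$. Consequently,
\begin{align*}
 \ip{P_1-Q_1}{c_1}
 &=\ip{P_1-Q_1}{\ell_1-g}+F(P_1)-F(Q_1)+\frac{h(Q_1)-h(P_1)}{\eta}\\
 &\le\frac{\eta}{2\alpha}\norm{\ell_1-g}_*^2+\frac{h(Q_1)-h(P_1)}{\eta}.
\end{align*}
The other rounds are unchanged. Hence Lemma~\ref{lem:forecast} holds with $h(P_1)$ in
place of $h(Q_0)$, and the proof of Theorem~\ref{thm:convex} applies with $h(P_1)$ in
place of $h_0$.

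\end{document}
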